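\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\trim}{\mathrm{trim}}

\begin{document}

\title{Approximability of Normalized Range Cut:\\ A Square Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hochbaum proposed range-based clustering objectives as tractable alternatives to similarity-based ones. She showed that the normalized range cut, which combines ranges, cluster sizes and a cut, is nevertheless NP-hard. We determine its approximability in terms of that of small set expansion. A $\sigma$-approximation for small set expansion gives an $O(\sqrt{\sigma\log 2\sigma})$-approximation for normalized range cut, and a $\rho$-approximation for normalized range cut gives an $O(\rho^2\log 2\rho)$-approximation for small set expansion. We also give an $O(\sqrt{\log n})$-approximation for all instances. The ratio improves to $O(\log^{1/4}n\sqrt{\log\log n})$ when the optimal clusters have linear size. The results hold for every fixed number of clusters. If each range is divided by the $p$th power of the cluster size, the square root is replaced, in both directions, by the power $p/(p+1)$.
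\end{abstract}

\section{Introduction}

In image segmentation the objects to be clustered carry two kinds of data. Pairs of objects have similarity weights, and each object has a value, such as an intensity or a texture. The \emph{range} of a cluster is its largest value minus its smallest. Hochbaum \cite{H} introduced objectives that favor clusters of small range, and argued that they are in general easier to optimize than objectives built on similarities, such as the normalized cut of Shi and Malik \cite{SM}.

Four of the five bipartition problems in \cite{H} are solved there in polynomial time. The fifth is {\sf min normalized range cut},
\[
\min_{\emptyset\subset S\subset V}\ \frac{range(S)}{|S|}+\frac{range(\bar S)}{|\bar S|}+C(S,\bar S),
\]
where $C(S,\bar S)$ is the weight of the edges between the two sides. It is the only one of the five that both uses the similarities and discourages very small clusters, as normalized cut does. It is NP-hard \cite{H}, so exact complexity does not distinguish it from the classical cut problems.

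We show that approximation does distinguish it. Up to a factor logarithmic in the ratio itself, its best approximation ratio is the \emph{square root} of the best ratio for small set expansion.

The reason is a trade-off between size and cut capacity. Shrinking a cluster by a factor $r$, within its interval of values, multiplies its range term by at most $r$. We prove that an algorithm that is allowed such shrinking can divide its loss on the cut term by about $r$. This holds even when the graph has no cheap set of the smaller size. In that case we locate a set that lies almost entirely inside the unknown cluster, and use it as a seed. Balancing the two losses gives the square root.

\subsection{Notations and preliminaries}\label{sec:prelim}

The input is an undirected graph $G=(V,E)$ on $n$ nodes, with positive rational edge weights $w_{uv}$ and rational values $\alpha_v$. Equal values are allowed. The length of the input is denoted by $N$. For disjoint $X,Y\subseteq V$, let $C(X,Y)$ be the weight of the edges between them, and let $C(X)=C(X,V\setminus X)$. A \emph{$k$-partition} $\mathcal S=(S_1,\ldots,S_k)$ of $V$ has nonempty clusters, and its capacity is $\cut(\mathcal S)=\frac12\sum_i C(S_i)$.

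Let $w_{\min}$ be the least edge weight and $W$ the total weight. The \emph{trial values} are the numbers $2^jw_{\min}$ for $0\le j\le\lceil\log_2(W/w_{\min})\rceil$. For every positive cut capacity $x$ there is a trial value in $[x,2x)$.

Approximation ratios are nondecreasing, efficiently computable functions of $n$ that are at least $1$. A randomized subroutine is repeated, keeping its best output, until its failure probability is negligible. Irrational powers need only be evaluated within a factor $2$, which affects only constants.

We use the following operation throughout. For $A\subseteq R\subseteq V$ and a \emph{rate} $\mu>0$, let $\trim(A,R,\mu)$ be a minimizer of
\[
g(Z)=C(Z,R\setminus Z)-\mu|Z| \qquad\mbox{over } Z\subseteq A .
\]
It is found by one minimum $s,t$-cut computation.

\begin{lem}\label{lem:trim}
The set $Z=\trim(A,R,\mu)$ satisfies $|Z|\ge |A|-C(A,R\setminus A)/\mu$, and
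\begin{equation}\label{eq:trim}
C(X,R\setminus Z)\le C(X,Z\setminus X)+\mu|X|\qquad\mbox{for all }X\subseteq Z .
\end{equation}
\end{lem}
\begin{proof}
The first claim follows from $-\mu|Z|\le g(Z)\le g(A)$. The second is the inequality $g(Z)\le g(Z\setminus X)$.
\end{proof}

For a graph $H$ on $h$ nodes and an integer $1\le t\le h/2$, let
\[
\phi_t(H)=\min_{1\le |X|\le t}\ \frac{C(X)}{|X|},
\]
with capacities taken in $H$. Following \cite{BFK}, a \emph{$\sigma$-approximation for small set expansion} receives $H$ and $t$, and returns a set $X$ with $1\le|X|\le 3t/2$ and $C(X)/|X|\le\sigma\phi_t(H)$.

Our algorithms rely on three published results.
\begin{itemize}
\item[(R)] \emph{R\"acke} \cite{R}. For a connected graph one can compute in polynomial time a list of edge-weighted trees with leaf set $V$ that has the following property. Let $C_T(S)$ be the least weight of a set of edges of $T$ separating $S$ from the other leaves. For every $S\subseteq V$, all the trees satisfy $C(S)\le C_T(S)$, and some tree satisfies $C_T(S)\le\eta\, C(S)$, where $\eta=O(\log n)$.
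\item[(KT)] \emph{Kleinberg and Tardos} \cite{KT}. Let $U_1,\ldots,U_k$ cover $V$. Among the partitions of $V$ into possibly empty sets $B_i\subseteq U_i$, one whose capacity is at most twice the minimum can be found in polynomial time.
\item[(B)] \emph{Bansal et al.}\ \cite{BFK}. Small set expansion has a randomized polynomial time $O(\sqrt{\log h\,\log(h/t)})$-approximation.
\end{itemize}

\subsection{Normalized range cut and related cut problems}

For an integer $k\ge2$ and a constant $p>0$, the {\sf min $k$-normalized range cut} problem with exponent $p$ is
\[
(\mathrm{NRC}_{k,p})\qquad \min_{\mathcal S=(S_1,\ldots,S_k)}\ \sum_{i=1}^k\frac{range(S_i)}{|S_i|^p}+\cut(\mathcal S).
\]
The case $p=1$ is the one proved NP-hard in \cite{H}. We know of no published approximation algorithm for it. A direct use of (R), with dynamic programming on the trees, gives $O(\log n)$ for fixed $k$.

Two similarity-based problems are relevant. The \emph{size-normalized cut} problem is to minimize $C(S)(1/|S|+1/|\bar S|)$. It is the uniform sparsest cut problem, and has an $O(\sqrt{\log n})$-approximation by Arora, Rao and Vazirani \cite{ARV}. \emph{Small set expansion} is the subject of the hypothesis of Raghavendra and Steurer \cite{RS}. For unrestricted $t$, the best published ratio that we know for it is $O(\log n)$, from (R) or (B).

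Our results are the following. Table \ref{tb:res} summarizes them.

\begin{thm}\label{thm:alg}
For fixed $p>0$, $\mathrm{NRC}_{k,p}$ has an $O\big(k^{2p}+(\log n)^{p/(p+1)}\big)$-approximation that runs in time $N^{O(k)}$.
\end{thm}

\begin{thm}\label{thm:law}
Fix $k\ge2$ and $p>0$. The following hold for polynomial time algorithms.
\begin{itemize}
\item[(i)] A $\sigma(n)$-approximation for small set expansion gives an approximation for $\mathrm{NRC}_{k,p}$ with ratio $O\big((\sigma\log2\sigma)^{p/(p+1)}\big)$, where $\sigma=\sigma(n)$.
\item[(ii)] A $\rho(n)$-approximation for $\mathrm{NRC}_{k,p}$ gives ratio $O\big(\rho^{(p+1)/p}\log2\rho\big)$ for small set expansion and ratio $O\big(\rho^{(p+1)/p}\big)$ for size-normalized cut, where $\rho=\rho(2n+k)$.
\end{itemize}
\end{thm}

For $p=1$, the ratio $\sqrt{\log n}$ in Theorem \ref{thm:alg} arises as the square root of R\"acke's $\eta$, and no semidefinite program is involved. With semidefinite programming, balanced instances admit a ratio well below that of \cite{ARV}.

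\begin{thm}\label{thm:bal}
For fixed $k$ there is a randomized polynomial time algorithm for $\mathrm{NRC}_{k,1}$ with ratio
\[
O\Big(\big(\log n\,\log(3n/s_0)\big)^{1/4}\sqrt{\log\log n}\Big),
\]
where $s_0$ is the size of the smallest cluster in an optimal solution.
\end{thm}

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|}\hline
{\bf Setting} ($k$ fixed, $p=1$) & {\bf Ratio}\\ \hline\hline
all instances & $O(\sqrt{\log n})$\\
optimal clusters of size $\Omega(n)$ & $O(\log^{1/4}n\sqrt{\log\log n})$\\
range cut, given ratio $\sigma$ for small set expansion & $O(\sqrt{\sigma\log2\sigma})$\\
small set expansion, given ratio $\rho$ for range cut & $O(\rho^2\log2\rho)$\\ \hline
\end{tabular}
\vspace{0.1in}
\caption{Results for {\sf min $k$-normalized range cut}.}\label{tb:res}
\end{center}
\end{table}

The closest earlier idea is due to Arora, Ge and Sinop \cite{AGS}. Using the Lasserre hierarchy, they approximate sparsest cut within $1+\epsilon$, in time $2^{O(r)}n^{O(1)}$, when sets of size $n/r$ expand sufficiently more than the optimal cut. Our argument rests on a similar alternative between cheap small sets and a recoverable optimum. It applies to clusters of any size, respects their intervals of values, has no exponential dependence on $r$, and can use an arbitrary approximation algorithm as a black box.

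Other ingredients are also borrowed. Lang and Rao \cite{LR} and Andersen and Lang \cite{AL} improve a given set by a flow computation. Recursive splitting into expanders is analyzed in \cite{KVV}, and trimming a set to restore its expansion is due to Saranurak and Wang \cite{SW}. The linear program in Section \ref{sec:trade} is that of \cite{CKR,KT} with added seed constraints.

\medskip\noindent
{\bf Paper overview:} Section \ref{sec:resolve} constructs partitions that either locate an unknown cluster or break it into cheap pieces. Section \ref{sec:trade} derives the trade-off between size and capacity. Section \ref{sec:nrc} proves Theorems \ref{thm:alg}, \ref{thm:law}(i) and \ref{thm:bal}. Section \ref{sec:sse} proves Theorem \ref{thm:law}(ii). Section \ref{sec:conc} lists the questions that remain.

\section{Resolving an unknown cluster}\label{sec:resolve}

\begin{defn}
Let $S\subseteq V$ have size $s\ge1$, let $m\ge2$ be an integer, and let $b>0$. A partition $\mathcal P$ of $V$ \emph{$(m,b)$-resolves} $S$ if at least one of the following holds.
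\begin{itemize}
\item[(a)] Some $P\in\mathcal P$ has $|P|\ge m$ and $|P\setminus S|\le|P|/20$.
\item[(b)] There is a subfamily $\mathcal Q\subseteq\mathcal P$, whose parts all have fewer than $m$ nodes, with
\[
\sum_{P\in\mathcal Q}|S\cap P|\ge s/2\qquad\mbox{and}\qquad\sum_{P\in\mathcal Q}C(S\cap P)\le b .
\]
\end{itemize}
A \emph{$\beta$-resolver for $(s,m)$} is a polynomial time procedure that, given $c>0$, lists partitions of $V$ so that every set $S$ with $|S|=s$ and $C(S)\le c$ is $(m,\beta c)$-resolved by one of them.
\end{defn}

A resolver does not know $S$. We give two constructions. The first is used for Theorem \ref{thm:alg}. The second is used for Theorem \ref{thm:bal} and for both directions of Theorem \ref{thm:law}.

\subsection{A resolver from trees}

\begin{lem}\label{lem:tree}
A connected graph has an $O(\log n)$-resolver for every $(s,m)$.
\end{lem}
\begin{proof}
Put $\mu=82\eta c/s$. Root each tree $T$ of (R) at an internal node, subdividing an edge if necessary, and process its nodes from the leaves up. At node $u$, let $L(u)$ be the set of leaves in its subtree that are still connected to $u$. Delete the edge above $u$ if $|L(u)|\ge m$, or if the weight of that edge is at most $\mu|L(u)|$. The nonempty leaf sets of the resulting components form the partition listed for $T$.

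Fix $S$, and take a tree with $C_T(S)\le\eta c$. Color its nodes black and white, so that the black leaves are exactly $S$ and the bichromatic edges have total weight at most $\eta c$. Give each component the color of its top node. Call a component \emph{large} if it has at least $m$ leaves, and \emph{small} otherwise.

Call a leaf \emph{mismatched} if its color differs from that of its component. Such a leaf belongs to $L(u)$ for some node $u$ whose parent edge is bichromatic and was not deleted. That edge has weight more than $\mu|L(u)|$. Hence there are at most $\eta c/\mu=s/82$ mismatched leaves.

Suppose that (a) fails. Then more than $1/20$ of the leaves of each large black component are mismatched. So these components have at most $20s/82$ leaves in total, and there are at most $20s/(82m)$ of them. The \emph{parent} of a component is the component that contains the parent of its top node. Let $\mathcal Q$ consist of the small black components that are not the parent of a large black component.

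A leaf of $S$ outside $\mathcal Q$ is mismatched, or lies in a large black component, or lies in a small parent of one. The number of these leaves is at most $(1+20+20)s/82=s/2$.

For $Q\in\mathcal Q$, the tree edges leaving the set of black nodes of $Q$ separate $S\cap Q$ from all other leaves. By (R), their weight is at least $C(S\cap Q)$. Each such edge is either bichromatic or a deleted edge with two black ends. A bichromatic edge is counted for at most one $Q$.

An edge of the second kind is counted at most twice. It lies directly above a black component $Q'$, which is either $Q$ or has $Q$ as its parent. By the choice of $\mathcal Q$, the component $Q'$ is small. So the edge has weight at most $\mu$ times the number of leaves of $Q'$. Black components have at most $83s/82$ leaves in total. Therefore
\[
\sum_{Q\in\mathcal Q}C(S\cap Q)\le \eta c+2\mu\cdot\frac{83s}{82}=167\eta c ,
\]
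and (b) holds.
\end{proof}

\subsection{A resolver from any approximation algorithm}

The following requirement is weak enough to be met by algorithms for either of the two problems that we compare.

\begin{defn}
A \emph{$\sigma$-splitter} is a polynomial time procedure that receives an induced subgraph $H$ of $G$ on $h\ge2$ nodes and an integer $1\le t\le h/2$. It returns a bipartition $(A,B)$ of $H$ with $1\le|A|\le|B|$ and
\[
C(A,B)\le\sigma\,\phi_t(H)\min\{|A|,t\}.
\]
\end{defn}

A $\sigma$-approximation for small set expansion is a $3\sigma$-splitter, since a set $X$ with $|X|\le3t/2$ has $\min\{|X|,h-|X|,t\}\ge|X|/3$. A general splitter, however, may return two sides that are both much larger than $t$.

Plain recursion with a splitter loses a factor $\log n$, which would make Theorem \ref{thm:law} vacuous. The next lemma replaces this loss by one that does not depend on $n$.

\begin{lem}\label{lem:split}
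A $\sigma$-splitter gives a $\beta$-resolver for $(s,m)$ with
\[
\beta=O\big(\sigma\log(2+\sigma s/m)\big).
\]
The splitter is called only with $t=\min\{s,\lfloor h/2\rfloor\}$.
\end{lem}
\begin{proof}
Put
\[
\psi=160c/s,\qquad \lambda=\sigma\psi,\qquad M=4\sigma s .
\]
Call a set $P$ \emph{$\xi$-tight} if $C(X,P\setminus X)\ge\xi|X|$ for every $X\subseteq P$ with $|X|\le\min\{s,|P|/2\}$.

To \emph{test} a set $P$ with $|P|\ge2$, run the splitter on $G[P]$ with $t=\min\{s,\lfloor|P|/2\rfloor\}$. The result $(A,B)$ is a \emph{cheap split} if $C(A,B)\le\lambda\min\{|A|,s\}$. If it is not cheap, then $\phi_t(G[P])>\psi$, so $P$ is $\psi$-tight.

We build one partition, in two phases.

\smallskip
\emph{Phase 1.} Start with $R=V$, and repeat the following round until $R$ is empty.

Form a temporary partition of $R$. Begin with $\{R\}$ and apply cheap splits to parts with more than $M$ nodes, until every such part has been tested and found $\psi$-tight. We claim that some temporary part $P$ satisfies
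\begin{equation}\label{eq:avg}
C(P,R\setminus P)\le2\lambda\min\{|P|,s\}.
\end{equation}
Assign each split $(A,B)$ to the part $P$ that is reached from $A$ by always passing to the second, larger side of subsequent splits. Distinct splits are assigned to distinct parts. Either $P=A$, or $P$ is the larger side of a set with more than $M$ nodes, in which case $|P|>M/2\ge s$. In both cases $\min\{|A|,s\}=\min\{|P|,s\}$. The splits therefore have total capacity at most $\lambda\sum_P\min\{|P|,s\}$. The sum of $C(P,R\setminus P)$ over all parts is twice their total capacity, and the claim follows.

Take a part $P$ that satisfies (\ref{eq:avg}). There are two cases.
\begin{itemize}
\item If $|P|\le M$, let $Z=\trim(P,R,4\lambda)$. By Lemma \ref{lem:trim}, $|Z|\ge|P|/2>0$.
\item If $|P|>M$, let $Z=\trim(P,R,\psi/2)$. By Lemma \ref{lem:trim}, $|Z|\ge|P|-4\sigma s>0$. The set $P$ is $\psi$-tight and $s\le|P|/2$. So for $X\subseteq Z$ with $|X|\le s$, inequality (\ref{eq:trim}) gives
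\[
\psi|X|\le C(X,Z\setminus X)+C(X,R\setminus Z)\le2C(X,Z\setminus X)+\psi|X|/2 .
\]
Hence $Z$ is $(\psi/4)$-tight.
\end{itemize}
Make $Z$ a part of the output, remove it from $R$, and discard the temporary partition. This ends the round.

\smallskip
\emph{Phase 2.} Refine the parts that arose in the first case, as follows. Test each part $P$ with $|P|\ge m$. If the test returns a cheap split $(A,B)$, let $Z=\trim(A,P,4\lambda)$ and replace $P$ by $Z$ and $P\setminus Z$. By Lemma \ref{lem:trim}, $0<|Z|\le|P|/2$. Continue with the new parts until no test returns a cheap split.

\smallskip
Both phases take polynomial time. In the final partition $\mathcal P$, every part with at least $m$ nodes is $(\psi/4)$-tight. Now fix a set $S$ with $|S|=s$ and $C(S)\le c$.

\smallskip
\emph{The capacity of the pieces of $S$.} Call the sets $Z$ of both phases \emph{peeled}. A node lies in one peeled set of Phase 1. If it lies in $j$ peeled sets of Phase 2, the last of them was taken from a part of size at most $M/2^{j-1}$ and at least $m$. So each node lies in at most $D=2+\log_2(1+M/m)$ peeled sets.

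The ends of an edge between two parts of $\mathcal P$ were separated when some set $Z$ was peeled. All rates are at most $4\lambda$. Apply (\ref{eq:trim}) with $X=S\cap Z$. It shows that the edges with both ends in $S$ that are separated by peeling $Z$ have weight at most
\[
C(S\cap Z,Z\setminus S)+4\lambda|S\cap Z| .
\]
Summed over all peeled sets, this is at most $D(c+4\lambda s)$. Since $\lambda s=160\sigma c$,
\begin{equation}\label{eq:damage}
\sum_{P\in\mathcal P}C(S\cap P)\le c+2D(c+4\lambda s)=O(\sigma D)\,c .
\end{equation}

\emph{The size of the pieces of $S$.} For a part with $|P|\ge m$, let $y_P=\min\{|S\cap P|,|P\setminus S|\}$. Then $y_P\le\min\{s,|P|/2\}$, so tightness gives $C(S\cap P,P\setminus S)\ge40c\,y_P/s$. These capacities sum to at most $c$, and hence $\sum_Py_P\le s/40$.

If (a) fails, each such part has $|P|<20|P\setminus S|$, so $|S\cap P|\le20y_P$. At least half of $S$ then lies in parts with fewer than $m$ nodes. Together with (\ref{eq:damage}), this is (b).
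\end{proof}

\section{Trading cluster size for cut capacity}\label{sec:trade}

In case (b) the sets $S\cap P$ are unknown. But the parts are already small, so no size constraint has to be imposed inside them, and substitutes can be found by exact minimum cuts.

\begin{lem}\label{lem:pieces}
Let $\mathcal P$ satisfy {\rm (b)} for $S$, $m$ and $b$, and let $U\supseteq S$. For each part $P$ with $|P|<m$, let $Z_P=\trim(P\cap U,V,4b/s)$. Then
\[
C(Z_P)\le\frac{4b}{s}|Z_P|\quad\mbox{for each such }P,\qquad\mbox{and}\qquad\sum_P|Z_P|\ge\frac s4 .
\]
\end{lem}
\begin{proof}
Let $\mu=4b/s$ and $g(Z)=C(Z)-\mu|Z|$. The first claim is $g(Z_P)\le g(\emptyset)=0$. For $P\in\mathcal Q$ we also have $g(Z_P)\le g(S\cap P)$. Summing,
\[
-\mu\sum_P|Z_P|\le\sum_Pg(Z_P)\le b-\mu s/2=-\mu s/4 ,
\]
which is the second claim.
\end{proof}

In case (a) we have a set that lies mostly inside the cluster. Such seeds suffice for a constant factor on the cut.

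\begin{lem}\label{lem:seeds}
There is a polynomial time procedure that receives sets $U_1,\ldots,U_k$ and nonempty seeds $A_1,\ldots,A_k$, and either fails or returns a $k$-partition $\mathcal T$ with $T_i\subseteq U_i$ and $|T_i|\ge|A_i|/2$ for all $i$. If some $k$-partition $\mathcal S'$ has $S_i'\subseteq U_i$ and $|A_i\setminus S'_i|\le|A_i|/10$ for all $i$, then the procedure succeeds and $\cut(\mathcal T)\le10\,\cut(\mathcal S')$.
\end{lem}
\begin{proof}
Solve the linear program
\[
\begin{array}{lll}
\min & \frac12\sum_{[u,v]\in E}w_{uv}\sum_i|x_{ui}-x_{vi}| & \\[3pt]
\mbox{s.t.} & \sum_ix_{vi}=1,\quad x_{vi}\ge0 & v\in V,\\[2pt]
 & x_{vi}=0 & v\notin U_i,\\[2pt]
 & \sum_{v\in A_i}(1-x_{vi})\le|A_i|/10 & i=1,\ldots,k,
\end{array}
\]
and fail if it is infeasible. Let $z$ be its value. If $\mathcal S'$ exists, the program is feasible and $z\le\cut(\mathcal S')$.

For $\theta\in[1/2,3/4]$, the sets $X_i=\{v:x_{vi}>\theta\}$ are disjoint and $X_i\subseteq U_i$. A node outside $X_i$ has $1-x_{vi}\ge1/4$, so $|A_i\setminus X_i|\le2|A_i|/5$. For uniformly random $\theta$, an edge $[u,v]$ has exactly one end in $X_i$ with probability at most $4|x_{ui}-x_{vi}|$. So one of the polynomially many distinct thresholds gives $\sum_iC(X_i)\le8z$.

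Take the partition $(B_1,\ldots,B_k)$ given by (KT), and let $T_i=X_i\cup(B_i\setminus\bigcup_jX_j)$. An edge cut by $\mathcal T$ is cut by that partition or leaves some $X_i$. Hence $\cut(\mathcal T)\le2\,\cut(\mathcal S')+8z$.
\end{proof}

\begin{thm}\label{thm:trade}
Let $G$ be connected, let $k\ge 2$ and let $r\ge640k^2$. Suppose that we are given sets $U_i$ and integers $s_i$, and a $\beta$-resolver for $(s_i,\lceil s_i/r\rceil)$ whenever $s_i>r$. If a $k$-partition $\mathcal S$ has $S_i\subseteq U_i$ and $|S_i|=s_i$ for all $i$, then Algorithm \ref{alg:main} returns, in time $N^{O(k)}$, a $k$-partition $\mathcal T$ with
\[
T_i\subseteq U_i,\qquad|T_i|\ge\frac{s_i}{2r},\qquad\cut(\mathcal T)\le10\Big(1+\frac{64\beta}{r}\Big)\cut(\mathcal S).
\]
\end{thm}

\begin{algorithm}[htb]
\caption{Size--Capacity Trade-off}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$i=1,\ldots,k$}
\STATE $m_i:=\lceil s_i/r\rceil$; $\mathcal A_i:=\emptyset$.
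\IF{$m_i=1$}
\STATE Add all singletons to $\mathcal A_i$.
\ELSE
\FOR{each trial value $c$ and each partition $\mathcal P$ that the resolver lists for $c$}
\STATE Add to $\mathcal A_i$ the parts of $\mathcal P$ with at least $m_i$ nodes.
\STATE For every other part compute $Z_P:=\trim(P\cap U_i,V,4\beta c/s_i)$.
\STATE Unite the sets $Z_P$, in any order, into disjoint \emph{bundles}, closing a bundle as soon as it has at least $m_i$ nodes. Add the closed bundles to $\mathcal A_i$.
\ENDFOR
\ENDIF
\ENDFOR
\STATE Apply Lemma \ref{lem:seeds} to every $(A_1,\ldots,A_k)\in\mathcal A_1\times\cdots\times\mathcal A_k$.
\STATE Return the partition of least capacity found.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Each list $\mathcal A_i$ has polynomial size, which gives the running time. Its members have at least $m_i$ nodes, so every partition found satisfies the first two conditions. It remains to exhibit one good tuple of seeds.

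If $m_i=1$, let $A_i$ be a singleton in $S_i$. Otherwise take the trial value $c\in[C(S_i),2C(S_i))$, and a listed partition that $(m_i,\beta c)$-resolves $S_i$. If (a) holds, let $A_i$ be the part it provides. In both of these cases $|A_i\setminus S_i|\le|A_i|/20$. Let $J$ be the set of remaining indices, for which (b) holds.

Let $j\in J$. Since $s_j>r$, we have $m_j\le2s_j/r$. A closed bundle $Y$ lies in $U_j$ and has fewer than $2m_j$ nodes. By Lemma \ref{lem:pieces},
\begin{equation}\label{eq:bundle}
C(Y)\le\frac{4\beta c}{s_j}\cdot2m_j\le\frac{32\beta}{r}\,C(S_j).
\end{equation}
By the same lemma, the number of closed bundles is at least
\[
\frac{s_j/4-m_j}{2m_j}\ge\frac r{16}-\frac12\ge\frac r{32}.
\]

For the analysis only, choose $A_j$ uniformly among these bundles, independently for each $j\in J$. The bundles are disjoint, so any given node lies in $A_j$ with probability at most $32/r$. The quantity
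\[
\sum_{i=1}^k\ \sum_{j\in J\setminus\{i\}}\frac{|A_i\cap A_j|}{|A_i|}
\]
therefore has expectation at most $32k^2/r\le1/20$. Fix a choice for which it is at most $1/20$.

Modify $\mathcal S$ by moving each node of $\bigcup_{j\in J}A_j$ to the cluster of the least $j\in J$ whose seed contains it. The result $\mathcal S'$ has $S'_i\subseteq U_i$ and $|A_i\setminus S'_i|\le|A_i|/10$ for every $i$. In particular its clusters are nonempty. An edge cut by $\mathcal S'$ is cut by $\mathcal S$ or leaves some $A_j$ with $j\in J$. By (\ref{eq:bundle}),
\[
\cut(\mathcal S')\le\cut(\mathcal S)+\sum_{j\in J}C(A_j)\le\Big(1+\frac{64\beta}{r}\Big)\cut(\mathcal S).
\]
Lemma \ref{lem:seeds} completes the proof.
\end{proof}

Theorem \ref{thm:trade} has content even without ranges. Take $k=2$, $U_1=U_2=V$, $r=\Theta(\log n)$ and the resolver of Lemma \ref{lem:tree}, and try all sizes.

\begin{cor}
If a connected graph has a cut of capacity $c$ with at least $s$ nodes on each side, then a cut of capacity $O(c)$ with $\Omega(s/\log n)$ nodes on each side can be found in polynomial time.
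\end{cor}

\section{Min $k$-normalized range cut}\label{sec:nrc}

We may assume that $G$ is connected. To see this, note that every nonzero objective value is at least $\delta$, the smaller of $w_{\min}$ and $n^{-p}$ times the least positive difference of two values. Add a spanning path of total weight $\delta/(2\rho)$, where $\rho$ bounds the ratio to be proved. This at most doubles a positive optimum. If the optimum was zero, a $\rho$-approximate solution of the new instance has value below $\delta$, so its original value is zero.

Let $\mathcal S$ be an optimal solution. As in \cite{H}, enumerate the interval $[min(S_i),max(S_i)]$ of values of each cluster. Enumerate the sizes $s_i$ as well. There are at most $n^{3k}$ choices. For each choice let $U_i$ be the set of nodes with values in the $i$th interval, run Algorithm \ref{alg:main}, and keep the best solution found.

For the correct choice, $T_i\subseteq U_i$ implies $range(T_i)\le range(S_i)$. By Theorem \ref{thm:trade}, each range term grows by a factor of at most $(2r)^p$. The approximation ratio is therefore at most
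\begin{equation}\label{eq:ratio}
\max\Big\{(2r)^p,\ 10\Big(1+\frac{64\beta}{r}\Big)\Big\}.
\end{equation}

\emph{Proof of Theorem \ref{thm:alg}.} Use Lemma \ref{lem:tree}, with $\beta=O(\log n)$. Set $r=\max\{640k^2,\lceil\beta^{1/(p+1)}\rceil\}$ in (\ref{eq:ratio}). \hfill$\Box$

\smallskip
\emph{Proof of Theorem \ref{thm:law}(i).} The given algorithm is a $3\sigma$-splitter. Set
\[
r=\max\big\{640k^2,\lceil(\sigma\log2\sigma)^{1/(p+1)}\rceil\big\}.
\]
Since $s_i/m_i\le r$ and $k$ is fixed, Lemma \ref{lem:split} gives $\beta=O(\sigma\log(2+\sigma r))=O(\sigma\log2\sigma)$. Both terms of (\ref{eq:ratio}) are then $O((\sigma\log2\sigma)^{p/(p+1)})$. \hfill$\Box$

\smallskip
\emph{Proof of Theorem \ref{thm:bal}.} For the correct sizes we know $s_0=\min_is_i$. Every call to the splitter has $t=\min\{s_i,\lfloor h/2\rfloor\}$, so $h/t\le3n/s_0$. On these calls (B) has ratio $\sigma=O(\sqrt{\log n\,\log(3n/s_0)})$, and $\log2\sigma=O(\log\log n)$. Apply the preceding proof with $p=1$. \hfill$\Box$

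\smallskip
The three upper bounds extend to vector values, such as colors. Let the values lie in any metric space, and replace the range of a cluster by its diameter. Enumerate a node $u_i\in S_i$ and the diameter $d_i$ of $S_i$. Let $U_i$ consist of the nodes whose values are within distance $d_i$ of the value of $u_i$. Then $S_i\subseteq U_i$, and $U_i$ has diameter at most $2d_i$. The ratio at most doubles.

\section{Small set expansion from normalized range cut}\label{sec:sse}

The next lemma uses the twin nodes of Hochbaum's NP-hardness proof \cite{H}, which force both clusters to have the same range. We choose that range so that it balances the cut term.

\begin{lem}\label{lem:twin}
A polynomial time $\rho(n)$-approximation for $\mathrm{NRC}_{k,p}$ gives a $\sigma$-splitter with $\sigma=2(3\rho)^{(p+1)/p}$, where $\rho=\rho(2n+k)$.
\end{lem}
\begin{proof}
Let $H$ and $t$ be given. If $H$ is disconnected, return a cut of capacity zero. Otherwise, for each $x\in\{1,\ldots,t\}$ and each trial value $c$, put $L=c(2x)^p$ and $K=4\rho c$, and build the following instance.
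\begin{itemize}
\item The nodes of $H$ keep their edges and have value $0$.
\item Each node of $H$ is joined by an edge of weight $K$ to a new twin of value $L$.
\item There are $k-2$ isolated nodes, with values $L+jK(2n+k)^p$ for $j=1,\ldots,k-2$.
\end{itemize}
The instance has at most $2n+k$ nodes. A solution of value less than $K$ cuts no twin edge, and has each isolated node in a cluster of its own. It therefore corresponds to a bipartition $(A,B)$ of $H$, with $|A|\le|B|$, and its value is
\begin{equation}\label{eq:twin}
c\,(x/|A|)^p+c\,(x/|B|)^p+C(A,B).
\end{equation}
Run the approximation algorithm on all these instances. Among the bipartitions obtained, return one that minimizes $C(A,B)/\min\{|A|,t\}$.

Let $X$ attain $\phi_t(H)$, and consider $x=|X|$ and $c\in[C(X),2C(X))$. The complement of $X$ has at least $x$ nodes, so $X$ gives value at most $3c$ in (\ref{eq:twin}). The algorithm returns a solution of value at most $3\rho c<K$. By (\ref{eq:twin}), it has $C(A,B)\le3\rho c$ and $|A|\ge x(3\rho)^{-1/p}$. Since $t\ge x$,
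\[
\frac{C(A,B)}{\min\{|A|,t\}}\le(3\rho)^{1+1/p}\,\frac cx\le2(3\rho)^{(p+1)/p}\phi_t(H),
\]
as required.
\end{proof}

\emph{Proof of Theorem \ref{thm:law}(ii).} Let $\sigma=O(\rho^{(p+1)/p})$ be as in Lemma \ref{lem:twin}. The size-normalized cut value of a bipartition $(A,B)$ with $|A|\le|B|$ lies between $C(A)/|A|$ and $2C(A)/|A|$. So one call to the splitter, with $t=\lfloor n/2\rfloor$, is a $2\sigma$-approximation for that problem.

Now let $G$ and $t$ be an instance of small set expansion. If $\phi_t(G)=0$, return a smallest connected component. Otherwise, for each $s\le t$ and each trial value $c$, run the resolver of Lemma \ref{lem:split} with $m=\lfloor3s/2\rfloor+1$. Here $\beta=O(\sigma\log2\sigma)$. Compute the sets $Z_P$ of Lemma \ref{lem:pieces} with $U=V$ and $b=\beta c$. Each has at most $3t/2$ nodes. Return a nonempty one that minimizes $C(Z_P)/|Z_P|$.

Let $S$ attain $\phi_t(G)$, and consider $s=|S|$ and $c\in[C(S),2C(S))$. A part with at least $m$ nodes has more than a third of them outside $S$, so (a) is impossible. Hence (b) holds. By Lemma \ref{lem:pieces}, some $Z_P$ is nonempty and satisfies
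\[
\frac{C(Z_P)}{|Z_P|}\le\frac{4\beta c}{s}\le8\beta\,\phi_t(G).
\]
The ratio is $8\beta=O(\rho^{(p+1)/p}\log2\rho)$. \hfill$\Box$

\smallskip
For a problem $\Pi$, let $e(\Pi)$ be the infimum of the numbers $\gamma\ge0$ for which $\Pi$ has a randomized polynomial time $O(\log^\gamma n)$-approximation. The two parts of Theorem \ref{thm:law} give an exact relation.

\begin{cor}
For every fixed $k\ge2$ and $p>0$,
\[
e(\mathrm{NRC}_{k,p})=\frac{p}{p+1}\;e(\mbox{\rm small set expansion}).
\]
Moreover, one of the two problems has a constant factor approximation if and only if the other does.
\end{cor}

In particular, the exponent in Theorem \ref{thm:alg} can be lowered if and only if small set expansion has an $O(\log^{1-\epsilon}n)$-approximation for some $\epsilon>0$.

A recent preprint \cite{OAI} states that uniform sparsest cut, with nonnegative rational capacities, is NP-hard to approximate within every constant. Given that result, Theorem \ref{thm:law}(ii) shows that $\mathrm{NRC}_{k,p}$ has no deterministic polynomial time constant factor approximation unless P $=$ NP. None of our theorems depends on that preprint.

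\section{Conclusions}\label{sec:conc}

For a fixed number of clusters, the approximability of {\sf min $k$-normalized range cut} is the square root of that of small set expansion, up to a factor logarithmic in the ratio. The computational advantage of range objectives observed in \cite{H} thus persists, in a quantitative form, for the NP-hard normalized range cut.

We leave two questions open. One is whether the logarithmic factors in Theorem \ref{thm:law} can be removed. The other is whether a polylogarithmic ratio can be achieved in polynomial time when $k$ is part of the input, where the intervals and seeds can no longer be enumerated.

\end{document}
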